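# Sets that carry a maximal monotone bifunction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone bifunction $F$ on a subset $C$ of a reflexive Banach space is maximal monotone when the operator $A^F$ that it generates is maximal monotone. We ask on which sets such a bifunction exists. We show that one exists on every nonempty separable convex set, closed or not, and that it can be chosen antisymmetric, concave-convex and upper hemicontinuous in the first variable. For separable $C$ we determine exactly which convex subsets can contain the domain of $A^F$. This also settles the question for finite dimensional sets and for separable closed sets. In general, neither semicontinuity nor cyclic monotonicity can be required, and separability cannot be omitted. Indeed, a Hilbert space of density continuum contains a bounded convex set that carries no maximal monotone bifunction, and under the continuum hypothesis so does every nonseparable reflexive space.

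**Keywords:** Monotone bifunctions; Maximal monotone operators; Domain of a subdifferential; Saddle functions; Separability

**AMS Subject Classification:** 47H05; 49J53; 52A07; 46B26

## 1 Introduction

Let $C$ be a nonempty subset of a real reflexive Banach space $X$. A bifunction on $C$ is a function $F:C\times C\to\mathbb R$ that vanishes on the diagonal, and it is monotone when $F(x,y)+F(y,x)\le0$ for all $x,y\in C$. Such functions are the data of the equilibrium problems of Blum and Oettli [1]. Each of them generates a monotone operator, given for $x\in C$ by
$$A^F(x)=\{x^*\in X^*:\ \forall y\in C,\ F(x,y)\ge\langle x^*,y-x\rangle\}$$
and empty outside $C$. Hadjisavvas and Khatibzadeh [2] call $F$ maximal monotone if $A^F$ is maximal monotone. In that case we say that $C$ *carries* the maximal monotone bifunction $F$.

Criteria for maximality were obtained in [2–5]. Conversely, bifunctions that represent a given operator were constructed in [6–8], where the set on which they are finite is dictated by the operator. It is also shown in [2, Sections 4 and 5] that maximality, combined with boundedness, semicontinuity or cyclic monotonicity assumptions, restricts the shape of $C$.

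Here we prescribe the set and ask whether it carries any maximal monotone bifunction. If $C$ is closed and convex, then $F=0$ is one. For other convex sets there are two competing requirements. First, $C$ must contain the whole domain of a maximal monotone operator, although $C$ may be, for instance, an arbitrary dense subspace. Second, since $F$ is real valued, each value of that operator must be bounded above in every direction pointing into $C$. The classical results on domains give necessary conditions: the domain is nearly convex in finite dimensions [9] and has convex closure in reflexive spaces [10]. Subdifferentials with certain prescribed domains in $\mathbb R^n$ are constructed in [11]. We know of no earlier existence result for arbitrary convex sets in infinite dimensions.

In Section 2 we translate the question into one about operators and find a necessary condition. Section 3 concerns cyclically monotone and semicontinuous bifunctions, which exist on many convex sets but not on all. In Section 4 we construct a subdifferential that meets both requirements above. Section 5 contains the main result: if $C$ is separable and $E\subseteq C$ is convex, then $C$ carries a maximal monotone bifunction with $D(A^F)\subseteq E$ if and only if $C\subseteq x+T_E(x)$ for some $x\in E$, where $T_E(x)$ is the tangent cone. In particular, every nonempty separable convex set carries one, and it can be taken concave-convex. In Section 6 we show that this fails in a Hilbert space of density continuum and, under the continuum hypothesis, in every nonseparable reflexive space. We do not characterize the infinite dimensional sets that are neither convex nor closed.

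Maximality does not depend on the equivalent norm, so we assume that $X$ and $X^*$ are strictly convex, and denote the duality map by $\mathcal J$. For a maximal monotone operator $A$, the map $(A+\mathcal J)^{-1}$ is everywhere defined, single-valued, monotone and demicontinuous [12]. If $g:X^*\to\mathbb R$ is convex and continuous, then its conjugate $\phi=g^*$ is proper, convex and l.s.c. on $X$, and $x^*\in\partial\phi(x)$ is equivalent to $x\in\partial g(x^*)$. The operator $\partial\phi$ is maximal monotone and its domain is dense in $\operatorname{dom}\phi$ [13]. We write $B$ for the open unit ball and $\sigma_K$ for the support function of a set $K$. For a convex set $E$ and $x\in E$, we set $T_E(x)=\overline{\mathbb R_+(E-x)}$.

## 2 Bifunctions on a prescribed set

Maximality of $F$ can be tested in any closed subspace $X_0$ that contains $C$. Indeed, $A^F(x)$ consists of all extensions to $X$ of the functionals in the corresponding set computed in $X_0$. Moreover, a pair $(x,x^*)$ that is monotonically related to a nonempty graph of this kind must have $x\in X_0$, because the values are invariant under addition of $X_0^\perp$.

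PROPOSITION 2.1 *Let $A$ be maximal monotone. There exists a monotone bifunction $F$ on $C$ with $A^F=A$ if and only if $D(A)\subseteq C$ and*
$$\forall x\in D(A),\ \forall y\in C,\qquad G(x,y):=\sup_{x^*\in A(x)}\langle x^*,y-x\rangle<+\infty. \tag{1}$$

*Proof* If $A^F=A$, then $D(A)\subseteq C$ and $G\le F$. Conversely, set $F(x,y)=G(x,y)$ if $x\in D(A)$, set $F(x,y)=-G(y,x)$ if $x\notin D(A)$ and $y\in D(A)$, and set $F(x,y)=0$ otherwise. This is a monotone bifunction and $A^F$ extends $A$, so $A^F=A$. □

For a convex set $E$, define
$$E_C=\{x\in E:\ C\subseteq x+T_E(x)\}.$$
By the bipolar theorem, a point $x\in E$ belongs to $E_C$ exactly when every $n^*\in X^*$ that attains its maximum over $E$ at $x$ satisfies $\langle n^*,y-x\rangle\le0$ for all $y\in C$.

PROPOSITION 2.2 *Let $E$ be convex.*

*1) The set $E_C$ is convex, and it is dense in $E$ unless it is empty.*

*2) If $F$ is maximal monotone on $C$ and $D(A^F)\subseteq E$, then $D(A^F)\subseteq E_C$.*

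*Proof* 1) Let $x=(1-t)x_0+ty$, where $x_0\in E_C$, $y\in E$ and $0\le t<1$. A functional that attains its maximum over $E$ at $x$ also attains it at $x_0$. Hence $x\in E_C$, and both assertions follow.

2) Let $x^*\in A^F(x)$ and let $n^*$ attain its maximum over $E$ at $x$. By maximality, $x^*+\lambda n^*\in A^F(x)$ for all $\lambda>0$. Thus $\langle x^*+\lambda n^*,y-x\rangle\le F(x,y)$ for $y\in C$, and letting $\lambda\to+\infty$ gives $\langle n^*,y-x\rangle\le0$. □

## 3 Cyclically monotone and semicontinuous bifunctions

Following [2], a bifunction is cyclically monotone if $F(x_1,x_2)+F(x_2,x_3)+\dots+F(x_n,x_1)\le0$ for every finite family in $C$. The first candidates for our problem are the cyclically monotone bifunctions $\phi(y)-\phi(x)$. In the next proof a supremum is made locally finite by favouring its coarser terms, a device familiar from polyhedral approximation [14].

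PROPOSITION 3.1 *Let $C$ be nonempty and convex. Assume that $C$ is covered by a sequence of nonempty bounded sets $K_m$, each of which is a limit in the Hausdorff distance of closed convex subsets of $C$. Then there is a proper l.s.c. convex function $\phi$ with $D(\partial\phi)\subseteq C\subseteq\operatorname{dom}\phi$. The bifunction $F(x,y)=\phi(y)-\phi(x)$ is maximal monotone on $C$, and $A^F=\partial\phi$.*

*Proof* Choose closed convex sets $P_{mn}\subseteq C$ within Hausdorff distance $4^{-n}$ of $K_m$, and numbers $r_m$ with $P_{mn}\subseteq r_m\overline B$ for all $n$. Set
$$g_{mn}=\sigma_{P_{mn}}+2^{-n}-m(1+r_m),\qquad g=\sup_{m,n}g_{mn}.$$
On the ball $\|x^*\|\le R$ we have $g_{mn}\le1-m$ when $m\ge R$, and
$$g_{mn}-g_{m,n+1}\ge2^{-n-1}-2R\,4^{-n}\ge0$$
when $2^n\ge4R$. So on each ball $g$ is the maximum of finitely many $g_{mn}$. It is therefore continuous, and each of its subgradients is a convex combination of points of the sets $P_{mn}$. Thus $\phi=g^*$ satisfies $D(\partial\phi)\subseteq C$.

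Letting $n\to\infty$ gives $g\ge\sigma_{K_m}-m(1+r_m)$, so $\phi$ is finite on $K_m$. Finally, $A^F$ extends $\partial\phi$ and hence equals it. □

The proposition applies to convex subsets of $\sigma$-compact sets, in particular to finite dimensional convex sets, because compact convex subsets of $\overline C$ are limits of polytopes contained in $C$. It also applies when $C$ has an interior point $x_0$: take $K_m=\overline C\cap(x_0+m\overline B)$ and contract it towards $x_0$. For large sets this last condition is necessary.

PROPOSITION 3.2 *If $C$ is convex and nonmeagre in $X$, the following are equivalent:*

*1) $\operatorname{int}C\neq\emptyset$.*

*2) $C$ carries a maximal monotone bifunction that is cyclically monotone.*

*3) $C$ carries a maximal monotone bifunction with every $F(x,\cdot)$ l.s.c.*

*4) $C$ carries a maximal monotone bifunction with every $F(\cdot,y)$ u.s.c.*

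*Proof* By Proposition 3.1, statement 1) implies the others.

Let $F$ be as in 2), 3) or 4), and fix $x_0^*\in A^F(x_0)$. Each $F(\cdot,y)$ is bounded above near $x_0$. This is immediate in case 4), and in case 3) it follows from $F(x,y)\le-F(y,x)$. In case 2) it follows from
$$F(x,y)\le-F(y,x_0)-F(x_0,x)\le-F(y,x_0)-\langle x_0^*,x-x_0\rangle.$$
Hence $C$ is covered by the increasing sequence of closed convex sets
$$M_k=\{y\in X:\ \langle x^*,y-x\rangle\le k\ \text{ whenever } x^*\in A^F(x),\ \|x-x_0\|<1/k\}.$$
Some $M_k$ contains $x_0$ and has nonempty interior. Then the open set $V=\operatorname{int}M_k\cap(x_0+\frac1{2k}B)$ is nonempty. We show that $V\subseteq D(A^F)$.

Let $y\in V$ and $y+\rho B\subseteq M_k$, with $\rho>0$. By [2, Proposition 2.6], for every $\lambda>0$ there is $x_\lambda$ such that $x_\lambda^*:=\lambda^{-1}\mathcal J(y-x_\lambda)\in A^F(x_\lambda)$. Put $r=\|y-x_0\|$ and $r_\lambda=\|y-x_\lambda\|$. Monotonicity gives
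$$r_\lambda^2\le r_\lambda r+\lambda\|x_0^*\|(r+r_\lambda),$$
so $\limsup_{\lambda\to0}r_\lambda\le r$. For small $\lambda$ we thus have $\|x_\lambda-x_0\|<1/k$, and therefore
$$\rho\|x^*_\lambda\|\le\rho\|x_\lambda^*\|+\langle x_\lambda^*,y-x_\lambda\rangle\le k.$$
It follows that $x_\lambda\to y$. By maximality, any weak cluster point of $x_\lambda^*$ belongs to $A^F(y)$. □

*Example 3.3* Let $X$ be infinite dimensional. Using a Hamel basis, write $X$ as the union of an increasing sequence of proper subspaces. One of them is nonmeagre, and it carries no bifunction of the kinds 2), 3) or 4). If $X$ is separable, Corollary 5.2 will nevertheless provide a concave-convex maximal monotone bifunction on it.

## 4 A subdifferential with domain in a given convex set

We shall take $\phi=g^*$, where $g$ is a supremum of affine functions with slopes in $E$. To obtain (1), we must control the sets on which these functions attain the supremum. When $E$ is a dense subspace and $C=X$, these sets have to be bounded.

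By a theorem of Corson [15], an infinite dimensional reflexive space has no locally finite covering by bounded closed convex sets. So the supremum can no longer be locally finite. Point-finite coverings by such sets do exist [16], and we construct one that comes from a convex function whose slopes lie in the given set.

PROPOSITION 4.1 *Let $X$ be separable and let $E\subseteq X$ be convex, with more than one point. There exist a proper l.s.c. convex function $\phi$ and a countable family $(v_s,z_s^*)\in D(\partial\phi)\times X^*$, $s\in I$, with the following properties:*

*1) $D(\partial\phi)$ is a dense subset of $E$. Each $x\in D(\partial\phi)$ is a convex combination of finitely many $v_s$ such that $\partial\phi(x)\subseteq\partial\phi(v_s)$.*

*2) For $s\in I$, $x^*\in\partial\phi(v_s)$ and $d\in T_E(v_s)$,*
$$\langle x^*-z_s^*,d\rangle\le\frac{\|d\|}{1+\|v_s\|}. \tag{2}$$

*3) For each $u\in I$, $\ \sup_{s\in I}\{\phi(v_s)+\langle z_s^*,v_u-v_s\rangle\}<+\infty$.*

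*4) If $E$ is infinite dimensional, the family $(v_s)_{s\in I}$ is affinely independent.*

*Proof* The indices will be nonempty finite sequences of positive integers. We write $sk$ for the sequence $s$ followed by $k$, and $u\succeq s$ if $s$ is an initial segment of $u$, possibly $u$ itself.

First fix a dense subset $Q_s$ of $E$ for each such sequence $s$. If $E$ is finite dimensional, let $Q_s=E$. Otherwise choose the $Q_s$ pairwise disjoint and with affinely independent union. To do so, enumerate the pairs $(s,V)$, where $V$ belongs to a countable base of nonempty open subsets of $E$. For each pair, put into $Q_s$ a point of $V$ outside the affine hull of the finitely many points already chosen. Since we shall take $v_s\in Q_s$, property 4) will hold.

To each index that is used we attach a pair $p_s=(v_s,t_s)\in E\times\mathbb R$ and a number $\eta_s\in(0,1]$. We write
$$a_s(x^*)=\langle x^*,v_s\rangle-t_s,\qquad \rho_s=(1+\|v_s\|)^{-1}.$$
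With the maximum norm on $X\times\mathbb R$, one has $|a_u(x^*)-a_s(x^*)|\le(1+\|x^*\|)\|p_u-p_s\|$.

*Step 1: the construction.* Choose points $v_{(m)}\in Q_{(m)}$ that form a dense sequence in $E$, and set $t_{(m)}=m(1+\|v_{(m)}\|)$ and $\eta_{(m)}=1$. Let $\{w_m^*\}$ be a dense sequence in $X^*$.

We define increasing sets of indices $I_m$, beginning with $I_1=\{(1)\}$. At stage $m$, let $g_m=\sup_{s\in I_m}a_s$. We *split* each $s\in I_m$ that has not been split before and satisfies
$$a_s(w_m^*)\ge g_m(w_m^*)-2. \tag{3}$$
This means that we choose points $v_{sk}=v_s+\delta_{sk}d_{sk}\in Q_{sk}$ for $k\ge1$, with $\delta_{sk}>0$ and $\|d_{sk}\|=1$, and define $t_{sk}$ and $\eta_{sk}$ by
$$a_{sk}(x^*)=a_s(x^*)+\delta_{sk}\Big(\langle x^*-w_m^*,d_{sk}\rangle-\rho_s\big(1+\tfrac1k\big)\Big),\qquad \eta_{sk}=\frac{\delta_{sk}\rho_s}{mk^2}. \tag{4}$$
We require that every unit vector of $T_E(v_s)$ be a cluster point of $\{d_{sk}\}_k$, and that
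$$\|p_{sk}-p_s\|\le\frac{\eta_s}{2mk}.$$
Both requirements can be met. Take unit vectors $c_k\in\mathbb R_+(E-v_s)$ with the required cluster points, and pick $v_{sk}$ within $\tau_k/(2k)$ of $v_s+\tau_kc_k\in E$, with $\tau_k>0$ small enough. The set $I_{m+1}$ consists of $I_m$, the new indices $sk$, and $(m+1)$. Let $g=\sup_mg_m$.

Note that $\eta_{sk}\le\delta_{sk}\le\eta_s/(2mk)$. Induction on the difference of lengths gives $\|p_u-p_s\|\le\eta_s$ whenever $u\succeq s$. More precisely, if $s$ is split at stage $m$ and $u\succeq sk$, then
$$\|p_u-p_s\|\le\frac{\eta_s}{mk}\le\frac1{mk}. \tag{5}$$
For the same indices, $a_u(x^*)\le a_{sk}(x^*)+\eta_{sk}(1+\|x^*\|)$. Together with (4) this yields
$$\langle x^*-w_m^*,d_{sk}\rangle\le\rho_s\ \text{ and }\ 1+\|x^*\|<mk\quad\Longrightarrow\quad a_u(x^*)<a_s(x^*). \tag{6}$$

The elements of $I_m$ have length and first entry at most $m$, and their initial segments belong to $I_m$. Hence any sequence of distinct elements of $I_m$ has a subsequence $u_j$ such that
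$$u_j\succeq sk_j\ \text{ for a fixed } s\in I_m,\qquad k_j\to\infty. \tag{7}$$
By (5), $p_{u_j}\to p_s$. In particular, $\{p_s:s\in I_m\}$ is compact.

*Step 2: near every point, $g$ coincides with some $g_m$.* Fix $x_0^*\in X^*$ and let $R=\|x_0^*\|+1$. If $\|x^*\|\le R\le n$ and $u\succeq(n)$, then
$$a_u(x^*)\le a_{(n)}(x^*)+1+R\le R+1-n.$$
So there is $N$ such that $a_u<a_{(1)}$ on the ball $\|x^*\|\le R$ whenever the first entry of $u$ exceeds $N$. Choose $L$ with $1+\|v_s\|\le L$ for all the remaining indices $s$. Then every $g_m$ is $L$-Lipschitz on this ball.

Take $m>\max\{N,R+1\}$ with $\|w_m^*-x_0^*\|<1/(2L)$. Let $U$ be the open ball with centre $w_m^*$ and radius $1/(2L)$. It contains $x_0^*$ and lies in the ball $\|x^*\|\le R$. We claim that $a_u<g_m$ on $U$ for all $u\notin I_m$.

We may assume that the first entry of $u$ is at most $N$. Let $s$ be the longest initial segment of $u$ in $I_m$. Then $s$ is split at some stage $m'\ge m$. If $m'=m$, then (6) applies on $U$ because $\rho_s\ge1/L$, and it gives $a_u<a_s\le g_m$. If $m'>m$, then (3) fails at stage $m$, so $a_s<g_m-1$ on $U$. By (5),
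$$a_u\le a_s+\frac{1+R}{m'}<g_m\quad\text{on } U.$$
This proves the claim.

Thus $g=g_m$ on $U$, so $g$ is finite and continuous. Call $s$ *active* at $x^*$ if $a_s(x^*)=g(x^*)$. The formula for the subdifferential of a maximum over a compact family [17, Theorem 2.4.18] gives
$$\partial g(x_0^*)=\overline{\operatorname{co}}\,\{v_s:\ s\in I_m\text{ is active at }x_0^*\}. \tag{8}$$

*Step 3: only finitely many indices occur in (8).* Let $I$ be the set of indices that are active somewhere, and let $s$ be active at $x^*$. By continuity, $a_s\ge g-2$ near $x^*$, so (3) holds for infinitely many $m$. Hence $s$ is split at some stage $m(s)$. Set $z_s^*=w_{m(s)}^*$.

Since $a_{sk}(x^*)\le a_s(x^*)$, we obtain from (4) that $\langle x^*-z_s^*,d_{sk}\rangle\le\rho_s(1+1/k)$. Passing to cluster points gives (2) for every $d\in T_E(v_s)$. In particular, (2) holds for $d=d_{sk}$. By (6), no index $u\succeq sk$ with $k>1+\|x^*\|$ is active at $x^*$.

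Suppose that infinitely many elements of $I_m$ were active at $x_0^*$. Extract from them a sequence as in (7). Its limit index $s$ is also active at $x_0^*$, which contradicts what we have just shown. So the set of indices in (8) is finite, and the closure can be omitted.

*Step 4: the properties of $\phi=g^*$.* If $s\in I$ is active at $x^*$, then $v_s\in\partial g(x^*)$ and $\phi(v_s)=t_s$. Consequently $\partial\phi(v_s)$ is exactly the set of points at which $s$ is active, and 2) follows from Step 3.

Let $x_0^*\in\partial\phi(x)$. By (8) and Step 3, $x=\sum\lambda_sv_s$ is a finite convex combination, with $\lambda_s>0$ and each $s$ active at $x_0^*$. Thus $x\in E$ and $\phi(x)=\sum\lambda_st_s$. For any $x^*\in\partial\phi(x)$,
$$g(x^*)=\langle x^*,x\rangle-\phi(x)=\sum\lambda_sa_s(x^*),$$
so all these indices are active at $x^*$ as well. Also, $\operatorname{dom}\phi$ contains the dense sequence $v_{(m)}$, so $D(\partial\phi)$ is dense in $E$. This proves 1).

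Finally, let $u\in I\cap I_n$. For $s\in I$,
$$\phi(v_s)+\langle z_s^*,v_u-v_s\rangle=t_u+a_u(z_s^*)-a_s(z_s^*).$$
If $m(s)\ge n$, this is at most $t_u+2$ by (3). If $m(s)<n$, then $s\in I_n$ and $z_s^*\in\{w_1^*,\dots,w_{n-1}^*\}$, so the expression is again bounded independently of $s$. This proves 3). □

*Example 4.2* If $E$ is a dense subspace, then $T_E(v_s)=X$, so 1) and 2) show that all values of $\partial\phi$ have diameter at most $2$. Multiplying $\phi$ by a constant, we see that every dense subspace of a separable reflexive space contains the domain of a densely defined subdifferential whose values have diameter at most any prescribed $\varepsilon>0$. For comparison, the $\ell^1$ norm on $\ell^2$ is subdifferentiable exactly at the finitely supported sequences, but its subdifferential is unbounded at each of them.

## 5 Maximal monotone bifunctions on separable sets

We now show that the necessary condition of Proposition 2.2 is sufficient. We are particularly interested in bifunctions of the form
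$$F(x,y)=b(x,y)+h(y)-h(x). \tag{9}$$
Here $b$ is a real function on $\operatorname{co}C\times\operatorname{co}C$ that is antisymmetric and affine in each variable, and $h:\operatorname{co}C\to\mathbb R$ is convex and l.s.c. on line segments. No other continuity is assumed. On a convex set, such a bifunction is antisymmetric, convex in $y$, and concave and upper hemicontinuous (u.s.c. on line segments) in $x$.

THEOREM 5.1 *Let $C\subseteq X$ be nonempty and separable, and let $E\subseteq C$ be convex. The following are equivalent:*

*1) $C$ carries a maximal monotone bifunction $F$ with $D(A^F)\subseteq E$.*

*2) There is $x\in E$ such that $C\subseteq x+T_E(x)$.*

*3) $C$ carries a maximal monotone bifunction $F$ such that $A^F$ is the subdifferential of a proper l.s.c. convex function and $D(A^F)$ is a dense subset of $E$.*

*If these conditions hold and $E$ is infinite dimensional, the bifunction in 3) can be chosen of the form (9).*

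*Proof* Clearly 3) implies 1), and 1) implies 2) by Proposition 2.2.

Assume 2). If $E$ is a singleton, then so is $C$, and we take $F=0$. Otherwise we may replace $X$ by the closed span of $C$, extending the resulting convex function by $+\infty$ at the end. By Proposition 2.2 we may also replace $E$ by its dense convex subset $E_C$. This changes neither the tangent cones at points of $E_C$ nor the property of being infinite dimensional. So we assume that $X$ is separable and that $C\subseteq v+T_E(v)$ for all $v\in E$.

Apply Proposition 4.1. By (2), for $s\in I$, $x^*\in\partial\phi(v_s)$ and $y\in\operatorname{co}C$,
$$\langle x^*,y-v_s\rangle\le\langle z_s^*,y-v_s\rangle+1+\|y\|. \tag{10}$$
Write a point $x\in D(\partial\phi)$ as in part 1) of that proposition and take the corresponding convex combination of the inequalities (10). This gives (1) for $A=\partial\phi$. Statement 3) now follows from Proposition 2.1.

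Suppose next that $E$ is infinite dimensional. Then $I$ is infinite, and we enumerate the family as $(v_n,z_n^*)$, $n\in\mathbb N$. Set
$$\ell_n(y)=\phi(v_n)+\langle z_n^*,y-v_n\rangle,\qquad q_n(y)=\phi(v_n)+\sup_{x^*\in\partial\phi(v_n)}\langle x^*,y-v_n\rangle.$$
By the subgradient inequality and (10),
$$\forall y\in\operatorname{co}C,\qquad q_n(y)\le\min\{\phi(y),\ \ell_n(y)+1+\|y\|\}. \tag{11}$$

Since the $v_n$ are affinely independent, we can complete them by a set $W$ to an algebraic affine basis of $X$. For $j<n$ and $w,w'\in W$, put
$$b(v_n,v_j)=\min\{0,\ \ell_n(v_j)+1+\|v_j\|-\phi(v_j)\},\qquad b(v_n,w)=\ell_n(w),\qquad b(w,w')=0.$$
Define $b$ on the remaining pairs of basis points by antisymmetry, and extend it to $X\times X$ affinely in each variable. The extension is antisymmetric.

For every $y\in X$, the sequence $\ell_n(y)-b(v_n,y)$ is bounded. As it depends affinely on $y$, it is enough to check this at basis points. It vanishes on $W$. At $v_j$, for $n>j$, it equals
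$$\max\{\ell_n(v_j),\ \phi(v_j)-1-\|v_j\|\},$$
which is bounded by part 3) of Proposition 4.1. In view of (11), the function
$$h(y)=\sup_n\{q_n(y)-b(v_n,y)\}$$
is therefore finite on $\operatorname{co}C$. Being a supremum of affine functions, it is convex and l.s.c. on line segments.

We claim that $h(v_j)\le\phi(v_j)$ for all $j$. If $n>j$, then (11) says that $q_n(v_j)\le\phi(v_j)+b(v_n,v_j)$. If $n\le j$, the same inequality holds because $q_n\le\phi$ and $b(v_n,v_j)\ge0$. This proves the claim.

Define $F$ by (9). Let $x^*\in\partial\phi(x)$, and write $x=\sum\lambda_nv_n$ as a finite convex combination with $x^*\in\partial\phi(v_n)$. For each index in this sum and each $y\in C$,
$$b(v_n,y)+h(y)\ge q_n(y)\ge h(v_n)+\langle x^*,y-v_n\rangle.$$
Multiplying by $\lambda_n$, adding, and using the convexity of $h$, we get $F(x,y)\ge\langle x^*,y-x\rangle$. So the monotone operator $A^F$ extends $\partial\phi$, and hence $A^F=\partial\phi$. □

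COROLLARY 5.2 *Every nonempty separable convex set $C\subseteq X$ carries a maximal monotone bifunction of the form (9) such that $D(A^F)$ is dense in $C$.*

*Proof* If $C$ is infinite dimensional, apply the theorem with $E=C$. Otherwise apply Proposition 3.1 and take $b=0$. □

By Example 3.3, one cannot in general ask in addition that $b=0$, that every $F(x,\cdot)$ be l.s.c., or that every $F(\cdot,y)$ be u.s.c. The theorem also answers our question for two classes of sets that need not be convex.

COROLLARY 5.3 *Let $C\subseteq X$ be nonempty.*

*1) If $C$ is finite dimensional, it carries a maximal monotone bifunction if and only if it has an interior point relative to its affine hull.*

*2) If $C$ is closed and separable, it carries a maximal monotone bifunction if and only if it contains a convex set with the same closed affine hull as $C$.*

*Proof* Let $F$ be maximal monotone on $C$. Proposition 2.2, applied to the closed affine hull of $D(A^F)$, shows that this hull contains $C$. In case 1), $D(A^F)$ has nonempty relative interior [9]. In case 2), $\overline{D(A^F)}$ is a convex subset of $C$ [10]. This proves necessity.

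For sufficiency in 1), apply Theorem 5.1 to a relatively open ball $E\subseteq C$. In 2), let $E$ be the closure of the given convex set and let $\{x_n\}$ be dense in $E$. Choose $\lambda_n>0$ with $\sum\lambda_n=1$ and $\sum\lambda_n\|x_n\|<\infty$, and set $x=\sum\lambda_nx_n\in E$. A functional that attains its maximum over $E$ at $x$ is constant on $E$, hence on $C$. So $x\in E_C$, and the theorem applies. □

*Example 5.4* Let $C=X=\ell^2$ and $E=\{x:\ |x_n|\le1/n\text{ for all }n\}$. Then $T_E(0)=\ell^2$. So there is a real valued, antisymmetric, concave-convex maximal monotone bifunction on the whole space for which $\overline{D(A^F)}$ is the compact set $E$. Its sections are continuous on every finite dimensional subspace. Thus such continuity cannot replace lower semicontinuity in [2, Corollary 4.3 and Proposition 4.4], whose conclusions are $C\subseteq\overline{D(A^F)}$ and $\operatorname{int}C=\operatorname{int}D(A^F)$.

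## 6 Nonseparable convex sets

Our counterexamples attach an independent coordinate to each of uncountably many vectors of a separable space. This is in the spirit of the classical inner product spaces without an orthonormal basis [18]. The continuum hypothesis has also been used to construct unusual dense subspaces in [19].

Let $X=X_1\oplus X_2$ be a topological direct sum with $X_1$ separable, and let $P:X\to X_1$ be the projection. Let $\{u_\gamma\}\subseteq X_1$ and $\{e_\gamma\}\subseteq X_2$, $\gamma\in\Gamma$, be bounded families. Assume that there are functionals $e_\gamma^*\in X^*$ that vanish on $X_1$ and are biorthogonal to the $e_\gamma$. We consider the bounded convex set
$$C=\operatorname{co}\{u_\gamma+e_\gamma:\ \gamma\in\Gamma\}. \tag{12}$$
The barycentric coordinates of a point $x\in C$ are the numbers $\langle e_\gamma^*,x\rangle$.

PROPOSITION 6.1 *Suppose that the set (12) carries a maximal monotone bifunction $F$.*

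*1) For each $\gamma$ there is $x\in D(A^F)$ with $\langle e_\gamma^*,x\rangle>0$.*

*2) There is a monotone demicontinuous map $S:X_1^*\to X_1$, with range in the convex hull of countably many $u_\gamma$, such that the function*
$$\psi(y)=\sup_{z\in X_1^*}\langle z,y-Sz\rangle$$
*is finite on $P(D(A^F))$.*

*3) Let $Z\subseteq X_1^*$ be a closed convex cone and $y\in X_1$. If $\langle z,Sz-y\rangle>0$ for all $z\in Z$ of sufficiently large norm, then there is $\bar z\in Z$ such that $\langle z,S\bar z-y\rangle\ge0$ for all $z\in Z$.*

*Proof* 1) Otherwise $D(A^F)$ lies in $E=\ker e_\gamma^*$. Since $E_C=\emptyset$, this contradicts Proposition 2.2.

2) Let $\mathcal R=(A^F+\mathcal J)^{-1}$ and $S=P\mathcal RP^*$. Then $S$ is monotone and demicontinuous. As $z$ runs through a countable dense subset of $X_1^*$, the points $\mathcal RP^*z\in C$ involve only countably many barycentric coordinates. By demicontinuity, all other coordinates vanish for every $z$. This proves the assertion about the range.

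Any $x\in D(A^F)$ equals $\mathcal Rq$ for some $q\in X^*$. From $\langle P^*z-q,\mathcal RP^*z-x\rangle\ge0$ we obtain $\langle z,Px-Sz\rangle\le\|q\|\operatorname{diam}C$. So $\psi(Px)$ is finite.

3) Take $r$ large. The variational inequality for the monotone demicontinuous map $z\mapsto Sz-y$ on the bounded closed convex set $\{z\in Z:\|z\|\le r\}$ has a solution $\bar z$ [20]. Testing with $0$ gives $\langle\bar z,S\bar z-y\rangle\le0$, so $\|\bar z\|<r$. We may therefore test with $\bar z+tz$ for any $z\in Z$ and small $t>0$, which gives the conclusion. □

The first counterexample needs no additional set-theoretic assumption.

THEOREM 6.2 *Let $\Gamma=\{u\in\ell^2:\ u\ge0,\ \|u\|\le1\}$, and let $\{e_u\}$ be the standard orthonormal basis of $\ell^2(\Gamma)$. The bounded convex set*
$$C=\operatorname{co}\{u+e_u:\ u\in\Gamma\}\subseteq\ell^2\oplus\ell^2(\Gamma)$$
*carries no maximal monotone bifunction.*

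*Proof* Suppose that it carries one, and apply Proposition 6.1. For each $u\in\Gamma$ there are $x\in D(A^F)$ and $\alpha>0$ such that $Px\ge\alpha u$ coordinatewise. Hence, for all $z\ge0$ in $\ell^2$,
$$0\le\alpha\langle z,u\rangle\le\langle z,Px\rangle\le\langle z,Sz\rangle+\psi(Px).$$
Also $\langle z,Sz\rangle\ge0$ for such $z$, and $\Gamma$ spans $\ell^2$. So the vectors $z/(1+\langle z,Sz\rangle)$, $z\ge0$, form a weakly bounded set. By the uniform boundedness principle, there is $M>0$ such that
$$\forall z\ge0,\qquad\langle z,Sz\rangle\ge\|z\|/M-1.$$
Part 3) of Proposition 6.1, applied to the positive cone, shows that each $y$ with $\|y\|<1/M$ satisfies $y\le S\bar z$ for some $\bar z$.

The range of $S$ lies in the convex hull of a sequence $u^{(n)}\in\Gamma$. So each of its elements is dominated by a multiple of $\bar u=\sum2^{-n}u^{(n)}$. Choose $j_1<j_2<\cdots$ with $\bar u_{j_k}\le4^{-k}$. Let $y_{j_k}=2^{-k}/M$, and let the other coordinates of $y$ be zero. Then $\|y\|<1/M$, but no multiple of $\bar u$ dominates $y$. This is a contradiction. □

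Under the continuum hypothesis, the conclusion of Corollary 5.2 characterizes separability.

THEOREM 6.3 *Assume the continuum hypothesis. A reflexive Banach space is separable if and only if each of its nonempty bounded convex subsets carries a maximal monotone bifunction.*

*Proof* Necessity follows from Corollary 5.2.

Let $X$ be nonseparable. In a nonseparable reflexive space, the common kernel of countably many functionals is nonseparable, since the quotient by it has separable dual. Choose a separable infinite dimensional closed subspace $X_1$, and let $X_2$ be the common kernel of a countable set of norm one functionals that is norming for $X_1$. Then $X_1\oplus X_2$ is closed, and we may assume that it equals $X$. By transfinite induction, choose unit vectors $e_\alpha\in X_2$ and functionals $e_\alpha^*$, $\alpha<\omega_1$, as follows. Take $e_\alpha$ in the kernels of the preceding functionals and outside the closed span of the preceding vectors. Then take $e_\alpha^*$ equal to $1$ at $e_\alpha$ and vanishing on that span and on $X_1$.

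Call a nonempty closed convex set $M\subseteq X_1$ *thin* if $M+Y$ is meagre in $X_1$ for every finite dimensional subspace $Y$. In that case $\mathbb R_+(M+Y)$ is meagre too. Indeed, after enlarging $Y$ so that it meets $M$, this cone equals $\bigcup_nn(M+Y)$.

By the continuum hypothesis, the thin sets can be listed as $M_\beta$, $\beta<\omega_1$. Using Baire's theorem, choose inductively $u_\alpha$ in the unit ball of $X_1$ so that
$$u_\alpha\notin\mathbb R_+(M_\beta+Y) \tag{13}$$
for all $\beta\le\alpha$ and all subspaces $Y$ spanned by finitely many $u_\gamma$ with $\gamma<\alpha$. Define $C$ by (12), and suppose that it carries a maximal monotone bifunction $F$. Let $S$ and $\psi$ be as in Proposition 6.1. The closed convex sets $L_n=\{y:\psi(y)\le n\}$ cover $P(D(A^F))$.

We claim that some nonempty $L_n$ is not thin. Otherwise, take $\alpha_0<\omega_1$ such that all nonempty $L_n$ occur among the $M_\beta$ with $\beta\le\alpha_0$. Choose $x\in D(A^F)$ with $\langle e_{\alpha_0}^*,x\rangle>0$, and let $\alpha\ge\alpha_0$ be the largest index for which $\lambda:=\langle e_\alpha^*,x\rangle>0$. Then $Px-\lambda u_\alpha$ is a combination of finitely many $u_\gamma$ with $\gamma<\alpha$. Since $Px$ belongs to some $L_n$, this contradicts (13).

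Hence, for some $n$ and some finite dimensional $Y$, the closure of $L_n+Y$ contains an open ball of $X_1$, with centre $y_0$ and radius $r$. By the definition of $L_n$,
$$\forall z\in Y^\perp,\qquad\langle z,y_0\rangle+r\|z\|\le n+\langle z,Sz\rangle.$$
If $\|y-y_0\|<r$, then part 3) of Proposition 6.1 applies with $Z=Y^\perp$, and gives $S\bar z-y\in Y$ for some $\bar z$. So an open ball of $X_1$ lies in the span of $Y$ and countably many $u_\gamma$. This is impossible, because an infinite dimensional Banach space has no countable Hamel basis. □

We do not know whether the continuum hypothesis can be removed from Theorem 6.3.
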